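# A short proof of dominance between two formulations for computing diverse solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A pool of near-optimal solutions with maximum total Hamming distance can be modeled either by comparing the solutions in pairs or by counting how often each binary variable takes value one. Malaguti, Monaci and Paronuzzi proved that the linear relaxation of their frequency-based model always gives a bound at least as tight as that of their pairwise model. Their proof solves two auxiliary optimization problems, one of them a concave minimization over a polytope. In this note, we prove the same result, in full generality, by sorting the values of each variable and adding up one linear bound per pair. The argument uses no convexity, no extreme points and no auxiliary optimization problem. It also gives an exact expression for the difference between the contributions of a variable to the two objectives, and shows when this difference can vanish.

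**Keywords:** Diversity of solutions; Integer Programming; Linear relaxations; Threshold graphs

## 1 Introduction

The user of an optimization model often wants several good solutions that differ substantially from one another. Selecting them is itself an optimization problem, which can be written as an integer program in more than one way. The strength of the linear programming (LP) relaxation is then a natural criterion for choosing a model.

Malaguti, Monaci and Paronuzzi [6] give two compact models for this task. Their main theoretical result [6, Proposition 3.3] is that the bound of one relaxation dominates that of the other on every instance. This note gives a shorter and more elementary proof of that result.

### 1.1 Problem definition

We follow the notation of [6]. Consider a mixed-integer linear program
$$\min\{c'x+d'y : (x,y)\in\mathcal X\},\qquad \mathcal X\subseteq\{0,1\}^n\times\mathbb R^{m-n},$$
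with finite optimal value $z^*$. The components of $x$ are called *core binary variables*. Given an integer $p\ge 1$ and a tolerance $\alpha\ge0$, the *Diversity Optimization Problem (DOP)* asks for $p$ solutions, not necessarily distinct, that satisfy
$$(x^k,y^k)\in\mathcal X,\qquad c'x^k+d'y^k\le(1+\alpha)z^*,\qquad k=1,\dots,p, \tag{1}$$
and maximize $\sum_{k<l}\sum_{i=1}^n|x_i^k-x_i^l|$. Throughout, $k$ and $l$ range over $\{1,\dots,p\}$.

## 2 Related literature

Danna and Woodruff [2] select diverse solutions of a mixed-integer program from a precomputed pool, whereas the models in [6] compute all $p$ solutions at once. Engelhardt and Büsing [4] give a broader account of the area. For binary vectors, the total Hamming distance depends only on the number of ones in each coordinate; see also Drabik and Masařík [3, Section 2.3]. The issue in comparing relaxations is what happens for fractional vectors.

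The only proof of the dominance result that we know of in the literature is the one in [6]. It fixes the sum of the $p$ values of a core variable and solves two problems. First, it maximizes the contribution to the frequency-based objective, using concavity. Second, it minimizes the contribution to the pairwise objective, using the extreme-point principle for concave functions and a description of the vertices of a slice of the cube. A count of pairs at such a vertex shows that the two optimal values agree.

A second relevant line of work concerns bilinear functions. Rikun [9] and Sherali [10] showed that the convex envelope of $\sum_{k<l}x^kx^l$ over $[0,1]^p$ is
$$\max_{s=0,\dots,p-1}\Big\{s\sum_k x^k-\binom{s+1}{2}\Big\}.$$
Gupte et al. [5, Theorem 6] give a geometric proof. The function $\sum_{k<l}\max\{0,x^k+x^l-1\}$ is a convex underestimator of the same polynomial, so it lies below this envelope. After rearrangement, this yields inequality (7) below for some integer $q$. The dominance result can therefore also be deduced from the envelope theorem, which then carries the difficulty.

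### 2.1 Positioning of the proof

Two ingredients of our argument are classical. The pairs with $x^k+x^l>1$ are the edges of a threshold graph in the sense of Chvátal and Hammer [1]; see [8] for this representation. Our splitting index comes from the usual division of such a graph into a clique and a stable set. The nonnegativity of a product of two consecutive integers is the fact behind Padberg's clique inequalities [7]. We borrow these ideas, but the proof invokes no result from the literature.

**Contributions** We show that a suitable splitting index can be read off the sorted values of a core variable. With this index, elementary bounds on the pairwise terms add up to an affine function of the frequency alone. This single summation replaces both auxiliary problems of [6] and avoids the envelope theorem. Keeping the slack terms also characterizes equality for each core variable.

## 3 Compact formulations

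We recall the two models of [6] and then compare their relaxations. Both LP relaxations use the same relaxation of (1), and all binary variables are relaxed to $[0,1]$. An infeasible relaxation has value $-\infty$.

### 3.1 Direct Pairwise Formulation

Variable $d_i^{k,l}$ records whether solutions $k$ and $l$ disagree on core variable $i$:
$$
\begin{aligned}
\max\quad & \sum_{i=1}^n\sum_{k<l}d_i^{k,l}\\
\text{s.t.}\quad & (1),\\
& d_i^{k,l}\le x_i^k+x_i^l && \forall i,\ k<l,\\
& d_i^{k,l}\le 2-x_i^k-x_i^l && \forall i,\ k<l,\\
& d_i^{k,l}\in\{0,1\} && \forall i,\ k<l.
\end{aligned}\tag{2}
$$

### 3.2 Frequency-Based Formulation

Variable $b_{i,t}$ records whether core variable $i$ equals one in exactly $t$ solutions, in which case it separates $t(p-t)$ pairs:
$$
\begin{aligned}
\max\quad & \sum_{i=1}^n\sum_{t=0}^p t(p-t)\,b_{i,t}\\
\text{s.t.}\quad & (1),\\
& \sum_{t=0}^p b_{i,t}=1 && \forall i,\\
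& \sum_{t=0}^p t\,b_{i,t}=\sum_{k=1}^p x_i^k && \forall i,\\
& b_{i,t}\in\{0,1\} && \forall i,\ t=0,\dots,p.
\end{aligned}\tag{3}
$$

### 3.3 Relationship between Linear Relaxations

**Proposition 3.1** (Malaguti, Monaci and Paronuzzi [6, Proposition 3.3]). *For every DOP instance, the LP relaxation values $z_{LP}^H$ of* (2) *and $z_{LP}^F$ of* (3) *satisfy*
$$z_{LP}^F\le z_{LP}^H.$$

*Proof.* Take any feasible solution $(x,y,b)$ of the relaxation of (3), and set
$$d_i^{k,l}=\min\{x_i^k+x_i^l,\ 2-x_i^k-x_i^l\}\in[0,1]. \tag{4}$$
Then $(x,y,d)$ is feasible for the relaxation of (2). It suffices to prove, for each core variable $i$, whose index we now drop, that
$$\sum_{k<l}d^{k,l}\ \ge\ \sum_{t=0}^p t(p-t)\,b_t. \tag{5}$$

By symmetry, assume $x^1\ge\dots\ge x^p$. Let $q$ be the first index with $x^q+x^{q+1}\le1$, or $q=p$ if there is none. Then
$$
\begin{aligned}
d^{k,l}&=2-x^k-x^l &&\text{if } k<l\le q,\\
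d^{k,l}&=x^k+x^l &&\text{if } q\le k<l,\\
d^{k,l}&\ge x^k-x^l &&\text{if } k<q<l.
\end{aligned}\tag{6}
$$
The first two lines follow from the ordering and the choice of $q$, and the third from $x^l\ge0$ and $x^k\le1$. Every pair falls under exactly one line.

Add up (6) over all pairs. The constants total $q(q-1)$. Each $x^h$ occurs $p-1$ times, and exactly $q-1$ times with a minus sign: when paired with another index in $\{1,\dots,q\}$ if $h\le q$, and when paired with an index in $\{1,\dots,q-1\}$ if $h>q$. Hence
$$\sum_{k<l}d^{k,l}\ \ge\ q(q-1)+(p-2q+1)\sum_{k=1}^p x^k. \tag{7}$$
By the two equations in (3), the right-hand side equals
$$\sum_{t=0}^p\big[q(q-1)+(p-2q+1)t\big]b_t=\sum_{t=0}^p\big[t(p-t)+(t-q)(t-q+1)\big]b_t.$$
Since $b_t\ge0$ and a product of two consecutive integers is nonnegative, (5) follows. □

As an illustration, take $p=4$ and values $(0.9,\,0.7,\,0.6,\,0.2)$, so that $q=3$. The terms of (6) are as follows.

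| Pair $(k,l)$ | $(1,2)$ | $(1,3)$ | $(2,3)$ | $(3,4)$ | $(1,4)$ | $(2,4)$ | Total |
|---|---|---|---|---|---|---|---|
| $d^{k,l}$ | 0.4 | 0.5 | 0.7 | 0.8 | 0.9 | 0.9 | 4.2 |
| Right-hand side | 0.4 | 0.5 | 0.7 | 0.8 | 0.7 | 0.5 | 3.6 |

The bound in (7) is $6-2.4=3.6$. The frequency-based contribution attains it with $b_2=0.6$ and $b_3=0.4$.

### 3.4 Equality of the Contributions

The proof in [6] also shows that (5) can hold with equality for every prescribed frequency $r=\sum_k x^k\in[0,p]$. This is not needed for Proposition 3.1, but our calculation recovers it, together with all other cases of equality.

For a sorted vector $x\in[0,1]^p$, call $q\in\{1,\dots,p\}$ a *pivot* if $x^k+x^l\ge1$ for all $k<l\le q$ and $x^k+x^l\le1$ for all $q\le k<l$. The proof above constructs a pivot and works with any pivot. The slack in the third line of (6) is $2\min\{1-x^k,x^l\}$. Therefore, for any pivot $q$,
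$$\sum_{k<l}d^{k,l}-\sum_{t=0}^p t(p-t)b_t=2\sum_{k<q<l}\min\{1-x^k,x^l\}+\sum_{t=0}^p(t-q)(t-q+1)b_t, \tag{8}$$
and every term on the right is nonnegative.

**Proposition 3.2.** *Let $x\in[0,1]^p$ be the values of one core variable, let $d$ be given by* (4)*, and let $J=\{k:0<x^k<1\}$. Some $b\ge0$ satisfying the two equations in* (3) *gives equality in* (5) *if and only if*
$$\sum_{k\in J}x^k\le1\qquad\text{or}\qquad\sum_{k\in J}(1-x^k)\le1. \tag{9}$$

*Proof.* Sort $x$ in nonincreasing order and let $r=\sum_kx^k$.

Suppose that equality holds, and take a pivot $q$. Both sums on the right of (8) vanish. From the second, $b$ is supported on $\{q-1,q\}$, so $q-1\le r\le q$. From the first, either $x^k=1$ for all $k<q$, or $x^l=0$ for all $l>q$. In the former case, $\sum_{k\in J}x^k\le r-(q-1)\le1$. In the latter, $\sum_{k\in J}(1-x^k)\le q-r\le1$.

Conversely, suppose that (9) holds. If $J$ is empty, setting $b_r=1$ makes both sides of (5) equal to $r(p-r)$. Otherwise, choose $q$ as follows.

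- If the first condition in (9) holds, let $q=\min J$. The entries before position $q$ equal one, and the remaining entries sum to at most one.
- If only the second holds, let $q=\max J$. The entries after position $q$ equal zero, and $\sum_{k\le q}(1-x^k)\le1$.

In both cases $q$ is a pivot, $q-1\le r\le q$, and the first sum on the right of (8) vanishes. Setting $b_{q-1}=q-r$, $b_q=r-q+1$ and all other $b_t$ to zero satisfies the two equations in (3) and makes the second sum vanish. □

Every $r\in[0,p]$ is the sum of a vector in $[0,1]^p$ with at most one fractional entry. Such a vector satisfies (9), which gives the tightness observed in [6].

## 4 Conclusions and Future Work

The dominance of the frequency-based relaxation follows from one summation over the pairs, once the values of each core variable are sorted and split at a pivot. The only property of the underlying model used in the proof is that its relaxed core variables lie in $[0,1]$.

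Identity (8) measures the difference between the two objectives at a common fractional point, one variable at a time. The two relaxations may have different optimal points, and it would be useful to know for which structured problems this identity leads to good estimates of $z_{LP}^H-z_{LP}^F$.
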